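# ACCUMULATING IMPACTS IN RIGID BODY MECHANICS: A POLYLOGARITHMIC BOUND AND A NUMERICAL METHOD.

Claude

*Autonomous unpublished manuscript*

## Abstract.

A mechanical system with unilateral constraints may undergo infinitely many impacts in finite time, and the accumulation points may themselves accumulate. We consider friction free systems with analytic data, linearly independent active constraints and uniformly dissipative impacts, e.g. with a restitution coefficient $0\le e<1$. For a given time interval and compact set of states, every motion is shown to lie within $\varepsilon$ of a curve made of $O(\log^d(1/\varepsilon))$ analytic arcs, where $d$ does not depend on the motion. The same bound holds for the number of impacts larger than $\varepsilon$. No assumption is made on the order or the transversality of the events. An event-driven method is given which attains a backward error $\varepsilon$ with $O(\log^d(1/\varepsilon))$ restarts. Examples show that $d$ must grow with the number of constraints, and that the bound fails for $C^\infty$ data, for elastic impacts and with Coulomb friction.

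## 1. Introduction.

Mechanisms with play, walking machines and piles of blocks are commonly modelled as rigid bodies whose contacts open and close. Between two such events the equations of motion are smooth and can be integrated very accurately. Lötstedt [9] based a method on this fact. The integration is restarted after each collision, and the impulses are found by quadratic programming. His discussion of the accuracy takes the changes of the active set to be isolated and independent of the step size. A velocity threshold is used to suppress "zigzagging", where a constraint is dropped and at once taken up again.

The events need not be isolated. A rocking block has infinitely many impacts in finite time even if each of them is perfectly inelastic, Housner [8]. With several contacts, one accumulation can be nested inside another. Whether a method of this kind can be efficient at high accuracy therefore depends on a property of the motion itself: how many of its events matter at the accuracy $\varepsilon$?

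Ballard [2] proved existence and uniqueness for friction free systems with analytic data and independent constraints. Every instant is followed by an analytic arc, but the theorem gives no bound on the number of arcs. Accumulation at a single constraint is analyzed by Budd and Dux [6], Nordmark and Piiroinen [13] and Or and Ames [15]. Baranyai and Várkonyi [3] treat a body hitting a plane at several points. Sussmann [18] and Shen and Pang [17] exclude accumulation for certain classes of systems whose state is continuous. The result closest to ours is due to Güntürk and Thao [7]. They prove root-exponential decay of the ordered displacements in an arbitrary product of relaxed projections onto finitely many fixed subspaces. There are no positions and no forces in that problem.

On the numerical side, time-stepping methods such as that of Moreau [10] pass through accumulations, but their order is in general at most one. Methods of higher order are given by Acary [1] and by Nurkanović et al. [14]. Their cost depends on the number of events to be resolved. To our knowledge no general bound on this number has been available.

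We prove that the number is bounded by a power of $\log(1/\varepsilon)$ for friction free analytic systems with independent constraints and dissipative impacts (Theorem 1). The bound is uniform over all motions in a compact set of states. It covers simultaneous impacts, grazing, contact forces vanishing to any order, and nested accumulations. We then show that a method with a hierarchy of thresholds needs only polylogarithmically many restarts (Theorem 2). If the data can be evaluated efficiently, the work for a fixed system is polynomial in the number of digits requested. The accuracy is measured by the backward error, since the motion can depend discontinuously on the data at a simultaneous impact, Paoli [16].

The equations and the assumptions are stated in §2. The bound for exact motions is proved in §3. The numerical method is analyzed in §4 and its cost in §5. The final section shows which generalizations are impossible.

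## 2. The governing equations.

Let $\Omega\subset\mathbb R^m$ be open. A configuration $q\in\Omega$ is admissible if $\phi_i(q)\ge0$, $i=1,\dots,p$. Contact $i$ is *closed* if $\phi_i(q)=0$. Put $g_i=\nabla\phi_i$. A velocity $v$ is admissible if $g_i^Tv\ge0$ for all closed contacts. The mass matrix $M(q)$ is symmetric and positive definite, and $\|v\|_M^2=v^TMv$. We assume:

**(H1)** $M$ and the $\phi_i$ are real analytic on $\Omega$, and the force $f(t,q,v)$ is real analytic on $\mathbb R\times\Omega\times\mathbb R^m$.

**(H2)** At each admissible $q$, the gradients $g_i$ of the closed contacts are linearly independent.

A *motion* is a Lipschitz function $q(t)$ whose velocity $v$ is right-continuous and of bounded variation, and which satisfies

$$M(q)\,dv=f\,dt+\sum_i g_i(q)\,d\lambda_i,\qquad \phi_i(q)\ge0,\quad d\lambda_i\ge0,\quad \phi_i(q)\,d\lambda_i=0 \tag{2.1}$$

in the sense of measures. At each jump $\Delta v=v^+-v^-$ we require, with a fixed $\kappa>0$,

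$$\|v^-\|_M^2-\|v^+\|_M^2\ \ge\ \kappa\,\|\Delta v\|_M^2 . \tag{2.2}$$

The main example is Moreau's law

$$v^+=(1+e)\Pi v^--e\,v^-,\qquad 0\le e<1, \tag{2.3}$$

where $\Pi$ is the projection in the norm $\|\cdot\|_M$ onto the cone of admissible velocities. It satisfies (2.2) with $\kappa=(1-e)/(1+e)$. For $e=0$ it is the friction free impulse problem of [9].

Fix a time interval $[0,T]$ and a compact set $K$ of states $(q,v)$. The letters $c,C,d$ denote positive constants that depend only on the system, $\kappa$, $T$ and $K$. Their values may change from line to line. For $0<\varepsilon\le1/2$ we write

$$L=\log(1/\varepsilon).$$

By (H2), each admissible configuration is the centre of an analytic chart in which the contacts closed at the centre are coordinates, $\phi_i=q_i$ for $i\in P$. The other contacts stay open in the chart. The form of (2.1) is preserved. Finitely many charts cover the admissible configurations in $K$ with a margin. Since the speed is bounded, $[0,T]$ can be divided into a fixed number of *windows* of length at most $T_0$, each of which is spent in one chart. We shall decrease $T_0\le1$ several times, independently of $\varepsilon$.

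Consider one chart and a set $A\subset P$. Let $A'$ contain the remaining coordinate indices, and put

$$\pi=Mv,\qquad x=q_A,\qquad u=v_A,\qquad y=(t,q_{A'},\pi_{A'}),\qquad H=M_{AA}-M_{AA'}M_{A'A'}^{-1}M_{A'A}.$$

Then $(x,u,y)$ are analytic coordinates for the time and the state, and

$$\pi_A=Hu+M_{AA'}M_{A'A'}^{-1}\pi_{A'},\qquad \|v\|_M^2=u^THu+\pi_{A'}^TM_{A'A'}^{-1}\pi_{A'} .$$

As long as only contacts in $A$ close, $\pi_{A'}$ receives no impulse. Hence (2.1) becomes

$$\dot x=u,\qquad \dot y=b(x,u,y),\qquad d(Hu)=-\ell(x,u,y)\,dt+d\lambda . \tag{2.4}$$

The functions $H,b,\ell$ are analytic near a compact box in the $(x,u,y)$-space. We take the box so large that all states considered, and the corresponding points $(0,0,y)$, lie in a fixed compact subset of its interior.

The system with $A$ *held* is

$$x=u=0,\qquad \dot y=b^A(y):=b(0,0,y).$$

Thus the constraints in $A$ are equalities and the others are omitted. Its multipliers $\ell^A(y):=\ell(0,0,y)$ are called the *loads*.

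## 3. The number of impacts.

**Theorem 1.** *Assume (H1) and (H2). There are $C$ and $d$ with the following property. For every motion satisfying (2.1), (2.2) on $[0,T]$ with states in $K$, and every $0<\varepsilon\le1/2$, one can delete at most $CL^d$ points from $[0,T]$ so that on each remaining interval the state is within $\varepsilon$ of a solution of one held system.*

*In particular, at most $CL^d$ impacts have $|\Delta v|>2\varepsilon$, and the $k$-th largest jump of $v$ is at most $C\exp(-ck^{1/d})$.*

The proof is an induction on the number of contacts. As in the theory of products of projections, cf. [7], time is cut into stretches in which every contact takes part. The main task is to count these stretches when the loads have very different sizes, change sign, and depend on the impacts themselves.

### 3.1 Paths and rounds.

We allow small errors in (2.4), so that the estimates also apply in §4. Fix $A\subset P$ with $n=|A|\ge1$.

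An *$A$-path with error $\delta$* consists of right-continuous functions $x\ge0$, $u$, $y$ of bounded variation on an open subinterval of a window, with values in the compact set above. It comes with a finite union $R$ of open intervals, the *rests*, on which $x=u=0$. Three conditions are imposed.

**(P1)** $dx=u\,dt+d\omega_1$, $\quad dy=b\,dt+d\omega_2$, $\quad d(Hu)=-\ell\,dt+d\lambda+d\omega_3$.

**(P2)** Each set $Z_i=\{t:x_i(t)=0\}$ is closed. The measure $d\lambda_i$ is concentrated on $Z_i$ and is non-negative outside $R$. For $t\in Z_i$ we have $|u_i(t)|\le|\Delta u(t)|+\delta$.

**(P3)** For $s<t$,

$$\Big[\tfrac12u^THu\Big]_s^t+c\sum_{(s,t]}|\Delta u|^2\le\int_s^t\big(-u^T\ell+C|u|^2\big)\,dt+\delta .$$

Each $\omega_j$ starts at zero and has total variation at most $\delta$. The constants in (P3) are fixed. During a rest the contacts may carry tension. We write $d\tau$ for Lebesgue measure restricted to the complement of $R$.

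A motion in which only contacts in $A$ close is an $A$-path with $\delta=0$ and $R=\emptyset$. Indeed, $u_i^-\le0\le u_i^+$ on $Z_i$, which gives (P2). With $\bar u=(u^++u^-)/2$, the chain rule gives

$$d(\tfrac12u^THu)=\bar u^Td(Hu)-\tfrac12u^T\dot Hu\,dt .$$

The measure $\bar u^Td\lambda$ vanishes off the jumps, since there $u_i=0$ on $Z_i$. At a jump it is at most $-c|\Delta u|^2$ by (2.2). This gives (P3).

A *round* is a compact time interval, possibly a point, that contains a zero of every $x_i$, $i\in A$. Its *amplitude* is the supremum of $|u|$ on it.

**Proposition 1.** *If $T_0$ is small enough, there are $\eta,C,d>0$ such that, for $0<\varepsilon\le1/2$, an $A$-path with error $\delta\le\eta\varepsilon^2$ has at most $CL^d$ pairwise disjoint rounds of amplitude at least $\varepsilon$.*

The proposition is proved in §§3.2–3.4.

### 3.2 Small jumps imply small velocities.

The first lemma is a constant coefficient form of the uniqueness estimate in [2], used in both directions of time.

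**Lemma 1.** *Let $x\in C^{1,1}((0,1);\mathbb R^n)$ satisfy $H\ddot x=-a+\dot\lambda$, where $H$ is constant, symmetric and positive definite, $a$ is constant and $\dot\lambda\ge0$. Suppose that for each $i$ either $\dot\lambda_i=0$ a.e., or else $x_i\ge0$ and $x_i\dot\lambda_i=0$ a.e. Then $x$ is a polynomial of degree at most two.*

**Proof.** Fix $t_0$. Let $S$ contain the indices of the second kind with $x_i(t_0)=0$. Then $\dot x_S(t_0)=0$, and near $t_0$ we have $\dot\lambda_i=0$ for $i\notin S$. Thus $\ddot x_S=z+W\dot\lambda_S$ near $t_0$, with $z$ constant and $W=(H^{-1})_{SS}$.

Since $W$ is positive definite, there are $\alpha,\mu\ge0$ with $\alpha=z+W\mu$ and $\alpha^T\mu=0$. Put $\xi=x_S-\frac12(t-t_0)^2\alpha$, so that $W^{-1}\ddot\xi=\dot\lambda_S-\mu$. Multiply by $\dot\xi$, use $\dot\lambda_S^T\dot x_S=0$, and integrate:

$$\tfrac12\dot\xi^TW^{-1}\dot\xi=-\mu^Tx_S(t)-\int_{t_0}^t(s-t_0)\,\alpha^T\dot\lambda_S\,ds\le0 .$$

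The inequality holds on both sides of $t_0$. Hence $\dot\lambda_S=\mu$ near $t_0$. So $\dot\lambda$ is locally constant, and therefore constant. ∎

In the next lemma it is essential that $\eta_1$ depends neither on the loads nor on the length of the interval.

**Lemma 2.** *Given $n$, $\beta\ge1$ and $\theta>0$, there is $\eta_1>0$ with the following property. Let $x\ge0,u,\lambda,w$ be right-continuous functions of bounded variation from a compact interval $J$ to $\mathbb R^n$. Let $H$ be a constant symmetric matrix with spectrum in $[1/\beta,\beta]$. Let $\bar a\ge0$ be a constant vector, and let $|a_i(t)-\bar a_i|\le\eta_1\bar a_i$ for all $i$. Assume:*

*(i) $Hu(t)=\lambda(t)-\int_{\min J}^ta+w(t)$, with $|u|\le1$, $|w|\le\eta_1$ and $|\Delta u|\le\eta_1$.*

*(ii) $Z_i$ is closed, $|u_i|\le\eta_1$ on $Z_i$, and $d\lambda_i$ is concentrated on $Z_i$ and non-negative on $\{x\ne0\}$.*

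*(iii) $|\bar a|\,\big|x(t)-x(s)-\int_s^tu\big|\le\eta_1$ for $s,t\in J$.*

*If $J_1<\dots<J_{2n+1}$ are disjoint rounds in $J$, then $|u|\le\theta$ on $J_{n+1}$.*

**Proof.** Number the components so that $\bar a_1$ is the largest. We claim that, for any $\theta'>0$ and sufficiently small $\eta_1$,

$$|u_1|\le\theta'\quad\text{between the first and the last zero of }x_1. \tag{3.1}$$

This proves the lemma for $n=1$. For $n>1$, restrict to the convex hull of $J_2,\dots,J_{2n}$, delete the first component and the first row in (i), and move the terms $H_{i1}u_1$ into $w$. The hypotheses then hold in dimension $n-1$ with $\eta_1+\beta\theta'$ in place of $\eta_1$. The lemma follows by induction.

Suppose that (3.1) is false. Then there is a sequence of systems with $\eta_1\to0$, each having an open interval on which $x_1>0$ and $\sup|u_1|>\theta'$, with $x_1=0$ at both ends. Rescale this interval to $(0,1)$, dividing $x$ by its length and multiplying $a$ by its length. The hypotheses are unchanged.

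On $[0,1)$ the function $\lambda_1$ is constant and the other $\lambda_i$ are non-decreasing. The first row of (i) bounds $\bar a_1$, and hence $\bar a$. After adding a constant to $\lambda$ we have

$$Hu(t)=\lambda(t)-\bar at+O(\eta_1),\qquad 0\le t<1 .$$

So $\lambda$ is bounded and its jumps are $O(\eta_1)$.

We show that $u$ converges uniformly along a subsequence. Introduce the parameter $s=t+\sum_i(\lambda_i(t)-\lambda_i(0))$ and fill in the jumps linearly. Then $t(s)$ and the $\lambda_i(s)$ are non-decreasing with Lipschitz constant one. Extend them by constants to a common bounded interval. Along a subsequence, $H$, $\bar a$, $t(\cdot)$ and $\lambda(\cdot)$ converge uniformly. Put

$$U(s)=H^{-1}\big(\lambda(s)-\bar a\,t(s)\big).$$

Before the limit and the extension, $U(s)=u(t(s))+O(\eta_1)$. By (ii), the limit $\lambda_i$ is therefore locally constant where the limit $U_i$ is non-zero. Also $U_i'=0$ a.e. on $\{U_i=0\}$. Thus in the limit $U'^T\lambda'=0$ a.e., and

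$$U'^THU'=-\bar a^TU'\,t',\qquad\text{so that}\qquad |U'|\le\beta|\bar a|\,t' . \tag{3.2}$$

Consequently the limits have the form $U=u^*(t(s))$ and $\lambda=\lambda^*(t(s))$, with $u^*,\lambda^*$ Lipschitz on $[0,1]$. It follows that $u\to u^*$ and $\lambda\to\lambda^*$ uniformly on $[0,1)$. We have $u_1^*(0)=0$ by (ii), while $u_1^*\not\equiv0$.

If the limit $\bar a$ is zero, then $u^*$ is constant by (3.2), a contradiction. Otherwise (iii) shows that $x(t)-x(0)\to\int_0^tu^*$ uniformly on $[0,1]$. After passing to a further subsequence, there are two possibilities for each $i$.

- If $x_i(0)\to\infty$, then $\lambda_i^*$ is constant. Let $x_i^*$ be any primitive of $u_i^*$.
- Otherwise $x_i$ converges uniformly to some $x_i^*\ge0$, and $\lambda_i^*$ is locally constant where $x_i^*>0$.

By Lemma 1, $x_1^*$ has degree at most two. But $x_1^*(0)=\dot x_1^*(0)=x_1^*(1)=0$, so $u_1^*\equiv0$. This contradiction proves (3.1). ∎

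### 3.3 Halving the amplitude.

Return to an $A$-path, and let $V_0$ bound $|u|$ in the box. The function $\tilde y=y-\omega_2$ is Lipschitz. Define

$$h(t)=\ell^A(\tilde y(t)).$$

Suppose that an interval $I$ contains a round, that $|u|\le V$ on $I$, and that $\delta\le V$. Then $|x|\le CV$ on $I$, and therefore

$$|\ell(x,u,y)-h|+|\dot{\tilde y}-b^A(\tilde y)|\le CV\quad\text{a.e. on }I. \tag{3.3}$$

**Lemma 3.** *There are $\eta>0$ and an integer $\nu_0$ such that the following holds when $T_0\le\eta$. Let $|u|\le V\le V_0$ on an interval $I$, and let $\delta\le\eta V^2$. Suppose that for some $A_+\subset A$,*

$$h_i>0,\quad \operatorname{Var}_I\log h_i\le\eta\quad(i\in A_+),\qquad\quad \sum_{i\notin A_+}\int_I|h_i|\,d\tau\le\eta V .$$

*If $I$ contains $\nu_0$ disjoint rounds, then $|u|\le V/2$ on the part of $I$ that follows them.*

**Proof.** In this proof $C$ is independent of the small parameters $\theta,\eta_1,\eta$, which are chosen in that order. Let $a_i=h_i$ for $i\in A_+$ and $a_i=0$ otherwise. Define

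$$E=\tfrac12u^THu+a^Tx .$$

Let $J\subset I$ be an interval containing a round, and put $U=\sup_J|u|$. Take $i\in A_+$ and $t\in J$ with $x_i(t)>0$. Let $s$ be a nearest zero of $x_i$ in $J$. Strictly between $s$ and $t$ we have $d\lambda_i=0$. By (P1) and (3.3),

$$a_i(t)|t-s|\le C(U+\eta V),\qquad x_i(t)\le U|t-s|+\delta .$$

Since $a$ is bounded, this gives

$$E\le C(U^2+\eta V^2)\quad\text{on }J. \tag{3.4}$$

In particular $E\le CV^2$ on $I$, and so $\int_Ix_i|da_i|\le C\eta V^2$. Add the increment of $a^Tx$ to (P3), and recall that $u=0$ on $R$. For $s<t$ in $I$ we obtain

$$E(t)+c\sum_{(s,t]}|\Delta u|^2\le E(s)+C\eta V^2 . \tag{3.5}$$

Given $\theta$, take $\eta_1$ from Lemma 2. By (3.5), at most $C/\eta_1^2$ jumps in $I$ have $|\Delta u|\ge\eta_1V/2$. If $\nu_0$ is large enough, there are $2n+1$ consecutive rounds among the given ones whose convex hull $J$ contains no such jump.

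Apply Lemma 2 on $J$ to $x/V$, $u/V$ and $a/V$, with $H$ and $\bar a$ taken at the left end of $J$. The integral of $h-a$ over the rests is included in $\lambda$, whose sign is unrestricted there. The remaining terms are included in $w$. They come from the variation of $H$, from $\int(h-a)\,d\tau$, from $\int(\ell-h)\,dt$ and from $\omega_3$. After division by $V$ each is $O(\eta)$. The left side of (iii) is at most $C\delta/V^2\le C\eta$, and (ii) follows from (P2). Hence all hypotheses hold if $\eta$ is small compared with $\eta_1$.

It follows that $|u|\le\theta V$ on the middle round. By (3.4) and (3.5), $E\le C(\theta^2+\eta)V^2$ on this round and at all later times in $I$. For small $\theta$ and $\eta$ this implies $|u|\le V/2$. ∎

### 3.4 Counting the rounds.

**Proof of Proposition 1.** Let $D=b^A\cdot\nabla_y$. The ring of germs of real analytic functions at a point is Noetherian [11]. Hence, for an analytic $g$ and near any point, some $D^Ng$ is a combination of $g,\dots,D^{N-1}g$ with analytic coefficients. By differentiation the same is true of all higher derivatives. By compactness there is one $N$ such that, throughout the box,

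$$|D^Ng|\le C\sum_{k<N}|D^kg|\qquad\text{for }g=\ell_i^A\text{ and }g=D\ell_i^A,\quad i\in A. \tag{3.6}$$

Put $h_{i,k}(t)=(D^k\ell_i^A)(\tilde y(t))$, so that $h_{i,0}=h_i$.

For an interval $I$, let $\nu(I)$ be the supremum of the sizes of finite families of disjoint rounds in $I$ with amplitude at least $\varepsilon$. If $I$ is cut into intervals $I_1,\dots,I_k$, then $\nu(I)\le k+\sum\nu(I_j)$.

We consider pairs $(I,V)$ with $|u|\le V\le V_0$ on $I$. We may suppose that $V\ge\varepsilon$ and that $I$ contains a round, since otherwise $\nu(I)=0$. Then $\delta\le\eta V^2$. By (3.3) there is a constant $C_0$ such that

$$|\ell-h|\le C_0V,\qquad |\dot h_{i,k}-h_{i,k+1}|\le C_0V\quad(0\le k\le N)\qquad\text{a.e. on }I. \tag{3.7}$$

Call a function *large* if its modulus is at least $2C_0V$ throughout $I$. Call it *small* if its modulus is at most $3C_0V$ throughout $I$. Call $h_i$ *steady* if it is large and $\operatorname{Var}_I\log|h_i|\le\eta$.

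The pair $(I,V)$ receives one *mark* for each large $h_{i,k}$, $0\le k\le N$, and one for each steady $h_i$. There are $n(N+2)$ possible marks. No mark is lost when $I$ or $V$ is decreased. Let $\Gamma_j$ be the supremum of $\nu(I)$ over the pairs that lack at most $j$ marks, and let $\Gamma_{-1}=0$. We shall prove

$$\Gamma_j\le CL(\Gamma_{j-1}+1)+CL^2 . \tag{3.8}$$

This gives the proposition with $d=n(N+2)+2$.

*Splitting the interval.* Let $(I,V)$ lack at most $j$ marks. Let $\gamma_0,\dots,\gamma_{N-1}$ be one of the $2n$ chains $(h_{i,0},\dots,h_{i,N-1})$ and $(h_{i,1},\dots,h_{i,N})$. Put $G=\max_k\sup_I|\gamma_k|$. By (3.6) and (3.7), $|\dot\gamma_k|\le CG+C_0V$.

If $G\le3C_0V$, then $\gamma_0$ is small. Otherwise, for small $T_0$, each $\gamma_k$ varies by at most $G/3$, and one of them is large. Let $k$ be the least index of a large member.

If $k\ge1$, then $\gamma_{k-1}$ is monotone by (3.7). The set where $|\gamma_{k-1}|<2C_0V$ is therefore an interval. Each of the at most two end intervals outside it has a new mark. On the middle interval $\gamma_{k-1}$ is small. Whenever $\gamma_l$ is small, $\gamma_{l-1}$ varies by at most $4C_0VT_0\le C_0V$, and so it is either large or small. Descending in $l$, we find that the middle interval has a new mark or that $\gamma_0$ is small on it.

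Intersect the middle intervals of all chains, taking the whole of $I$ for a chain that needs no splitting. Then $I$ is cut into at most two end intervals, each with a new mark, and a possibly empty interval $I'$. Thus

$$\nu(I)\le2\Gamma_{j-1}+3+\nu(I'). \tag{3.9}$$

Either $I'$ has a new mark, or every $h_{i,0}$ and $h_{i,1}$ is large or small on $I'$. We use the first of the following cases that applies.

*Case 1: $I'$ has a new mark.* Then $\nu(I')\le\Gamma_{j-1}$.

*Case 2: some $h_i$ is large but not steady on $I'$.* If $h_{i,1}$ is large, then $h_i$ is monotone and $2C_0\varepsilon\le|h_i|\le C$. If $h_{i,1}$ is small, then $|\dot h_i|\le2|h_i|$. In both cases $\operatorname{Var}_{I'}\log|h_i|\le CL$. So $I'$ can be cut into $CL$ intervals on which $h_i$ is steady, and $\nu(I')\le CL(\Gamma_{j-1}+1)$.

In the remaining cases every $h_i$ is steady or small. Let $A_+$ and $A_-$ index the positive and the negative steady loads.

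*Case 3: $A_-\ne\emptyset$.* Put $\Psi=\sum_{i\in A_-}(Hu)_i$. On the rests $d\Psi=0$. Elsewhere, by (P1), (P2) and (3.7),

$$d\Psi\ge\tfrac12\sum_{i\in A_-}|h_i|\,dt-C|d\omega_3| .$$

A small load is at most $3/2$ times a large one in modulus. Hence for $s<t$ in $I'$,

$$\sum_{i\notin A_+}\int_s^t|h_i|\,d\tau\le C\big(|u(s)|+|u(t)|+\delta\big). \tag{3.10}$$

Let $V'=2^{-k}V\ge\varepsilon$, and consider the rounds of a finite disjoint family whose amplitudes lie in $(V'/2,V']$. Over their convex hull, the left side of (3.10) is at most $CV'$. Cut the hull into a bounded number of intervals on each of which it is at most $\eta V'$.

On each such interval apply Lemma 3 successively with $V,V/2,\dots,V'$. After $(k+1)\nu_0$ rounds we have $|u|\le V'/2$. So there are at most $C(k+1)$ rounds of this amplitude. Summation over $k\le CL$ gives $\nu(I')\le CL^2$.

*Case 4: $A_-=\emptyset$.* The integrals of the small loads sum to at most $3nC_0VT_0\le\eta V$ for small $T_0$. By Lemma 3, $\nu(I')\le\nu_0+\nu(I'')$, where $I''$ is the largest terminal subinterval of $I'$ on which $|u|\le V/2$. We repeat the whole argument for $(I'',V/2)$, which also lacks at most $j$ marks.

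Case 4 can occur at most $CL$ times before $V<\varepsilon$. Each occurrence contributes $2\Gamma_{j-1}+3+\nu_0$ by (3.9). Any other case ends the process. This proves (3.8). ∎

**Proof of Theorem 1.** It suffices to treat one window. We prove the following by induction on $|A|$. If only contacts in $A$ close on an open interval $I$, then one can delete $CL^d$ points so that each remaining interval has a set $B\subset A$ for which

$$\text{only contacts in }B\text{ close},\qquad |q_B|+|v_B|\le C\varepsilon . \tag{3.11}$$

This is trivial for $A=\emptyset$. Otherwise let $t_0$ be the left end of $I$, and define

$$s_k=\inf\{t>t_k:|u(t)|>\varepsilon\},\qquad t_{k+1}=\max_{i\in A}\ \inf\{t>s_k:x_i(t)=0\}.$$

The infima are taken in $I$. The infimum of the empty set is the right end of $I$, where the construction stops. By right-continuity $|u(s_k)|\ge\varepsilon$. So some $x_i$ is positive just after $s_k$, and $t_{k+1}>s_k$.

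Apart from the first and the last, the intervals $[s_k,t_{k+1}]$ are rounds in $I$ of amplitude at least $\varepsilon$. Those with even $k$ are disjoint, and so are those with odd $k$. By Proposition 1 the construction stops after $CL^d$ steps.

On $(s_k,t_{k+1})$ some contact in $A$ stays open, and the induction hypothesis applies. On $(t_k,s_k)$ we have $|u|\le\varepsilon$. Either some contact stays open there too, or $|x|\le C\varepsilon$ and (3.11) holds with $B=A$. The induction is complete.

On an interval satisfying (3.11), use (2.4) for the set $B$. It gives $\dot y=b^B(y)+O(\varepsilon)$. By Gronwall's inequality the state is within $C\varepsilon$ of a solution with $B$ held. Finally replace $\varepsilon$ by $\varepsilon/C$. The held solutions are continuous, so a jump larger than $2\varepsilon$ can occur only at a deleted point. ∎

### 3.5 An example.

A bouncing ball has $O(L)$ impacts larger than $\varepsilon$. With more contacts, arbitrarily high powers of $L$ occur.

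**Proposition 2.** *For each $k$ there is a system with $2k$ independent linear constraints, a constant mass matrix, a polynomial force and $e=0$, which has a bounded motion on a finite time interval with at least $cL^k$ impacts larger than $\varepsilon$ for all small $\varepsilon$.*

**Proof.** Take $k$ pairs of coordinates $a_j,b_j\ge0$. Each pair has the mass matrix $\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix}$ and the force $-(\alpha_j,\beta_j)$. Let $\alpha_1=\beta_1=1$ and

$$E_j=\dot a_j^2+2\alpha_ja_j,\qquad F_j=\dot b_j^2+2\beta_jb_j,\qquad \alpha_{j+1}=400F_j-E_j,\qquad \beta_{j+1}=400F_j+E_j .$$

A pair with constant $\alpha_j=\beta_j=g>0$ rocks like a block. One coordinate flies with acceleration $-g$ while the other stays closed. By (2.3), a landing with speed $w$ launches the other coordinate with speed $w/2$. Start the first pair rocking and the others at rest.

Consider a flight of $a_j$ during rocking, with landing speed $w$ and duration $s\le2w/g$. In this flight $E_j=w^2$ and $F_j=0$. Hence $a_{j+1}$ rises from rest with acceleration $w^2$, while $b_{j+1}$ stays closed with contact force $w^2/2$. During the rise $E_{j+1}=F_{j+1}=0$, so the later pairs remain at rest.

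The following flight of $b_j$ lasts for the time $w/g\ge s/2$, with $E_j=0$ and $F_j=w^2/4$. Now pair $j+1$ rocks with $g'=100w^2$. Its first landing speed is $w'=\sqrt{101}\,w^2s$. It comes to rest within the time $4w'/g'<s/2$, that is, before $b_j$ lands.

Thus each such flight of $a_j$ generates infinitely many flights of $a_{j+1}$. Their landing speeds are $4^{-n}w'$ and their durations are at least $4^{-n}s/10$, $n=0,1,\dots$ The landing speeds are bounded by a constant times the durations, so the velocity has bounded variation. The landings of $a_k$ are indexed by $k$ non-negative integers $n_1,\dots,n_k$ and have speeds at least $\exp(-C(1+n_1+\dots+n_k))$. At least $cL^k$ of these exceed $\varepsilon$. ∎

## 4. A numerical method.

Theorem 1 does not tell a program which events may be skipped. Moreover, skipping an event perturbs the motion and can create new events. We use one threshold for each possible number of closed contacts. The errors made on a smaller set of contacts are then negligible on the scale of a larger set. The impact law is (2.3).

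A *trajectory with defect at most $\varepsilon$* consists of finitely many smooth arcs that satisfy (2.1) with an additional force $r(t)$. Each arc ends with an exact, possibly trivial, application of (2.3). Changes of the state are permitted initially and immediately before and after each impact. All configurations are admissible. The sum of $\int|r|\,dt$ and the sizes of all these changes is at most $\varepsilon$.

### 4.1 Advancing the solution in time.

Define

$$\sigma_p=\varepsilon^2,\qquad \sigma_{k-1}=\sigma_k^{20},\quad k=p,\dots,1 .$$

In the chart of the current window, call $B\subset P$ *quiet* if

$$\max(q_i,|v_i|)\le\sigma_{|B|}^8\qquad\text{for all }i\in B .$$

A union of quiet sets is quiet, so there is a largest one. The window is entered with an admissible position and velocity.

**Algorithm 1.**

1. Let $Q$ be the largest quiet set. Put $q_i=v_i=0$ for $i\in Q$, and put $B:=Q$.
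2. While some $i\in B$ has the load $\ell_i^B\le-\sigma_{|B|}$, *release* one such contact: put $v_i:=\sigma_{|B|}^7$ and then remove $i$ from $B$.
3. Follow the system with $B$ held until a contact outside $B$ closes, a load reaches $-2\sigma_{|B|}$, or the window ends.
4. Apply (2.3). Stop if the window has ended. Otherwise go to 1.

After step 2, each closed contact outside $B$ has a positive velocity. The arc in step 3 therefore has positive length.

Exact arithmetic is not needed. The following inaccuracies are permitted.

- The loads in step 2 may be evaluated with an error $\sigma_{|B|}/4$.
- Step 3 may use any arc of positive length in whose interior the gaps outside $B$ are positive and the loads are at least $-3\sigma_{|B|}$. Its end state may be changed by $\sigma_0$. The new state must have $q_P\ge0$, $q_B=v_B=0$, and $v_j\le0$ at every closed contact. Unless the window has ended, it must have a closed contact outside $B$ or a load at most $-2\sigma_{|B|}$.
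- The result of step 4 may be replaced by an admissible velocity within $\sigma_0$. A change of chart may produce an admissible state with an error $\sigma_0$.

### 4.2 The number of restarts.

**Theorem 2.** *Assume (H1), (H2) and $0\le e<1$. There are $C,d,\varepsilon_0$ such that, for $\varepsilon\le\varepsilon_0$ and every admissible initial state in $K$, Algorithm 1 applied window by window reaches the time $T$, or a state outside $K$, after at most $CL^d$ passes. The computed trajectory has defect at most $\varepsilon$.*

**Proof.** Consider a window entered from a state in $K$. An *event* is a time $t_k$ at which step 1 is executed. Let $Q_k$ be the quiet set at $t_k$ and $S_k\supset Q_k$ the set of closed contacts after step 1. The value of the trajectory at $t_k$ is the state after step 2.

Until the end of the proof we consider only the first $\lfloor1/\varepsilon\rfloor$ events. Their changes of state sum to $O(\sigma_p^7/\varepsilon)$. The impacts do not increase the kinetic energy. For small $T_0$ and $\varepsilon$ the trajectory therefore stays in the compact set used in §3.

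A *run for $A$* is a sequence of consecutive events with $S_k\subset A$. We show by induction on $n=|A|$ that a run has at most $CL^d$ events. For $A=\emptyset$ this is clear, since $S_k\ne\emptyset$ at every event but the first.

Let $n\ge1$ and $\sigma=\sigma_n$. Then $1/\varepsilon\le\sigma^{-1/2}$ and $\log(1/\sigma)\le CL$. Call an event of the run *full* if $Q_k=A$.

*The trajectory is an $A$-path.* Consider the open interval between the first and the last event of the run. Take as rests the interiors of the arcs with $B=A$. On the other arcs, include the negative parts of the loads in $\omega_3$. They are $O(\sigma^{20})$, and they do no work.

At an event, the jump consists of an exact impact and of changes of state. These changes are $O(\sigma^7)$ at a full event and $O(\sigma^{20})$ at any other event. So (P1) and (P3) follow as for a motion, with errors bounded by a constant times the sum of these quantities.

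The set $Z_i$ is a finite union of points and closed arcs. At an event with $i\in Q_k$, the velocity $u_i(t_k)$ is zero or a release velocity. If $i\in S_k\setminus Q_k$, then $u_i(t_k-)\le\sigma_0$ and $u_i(t_k)\ge0$. This gives (P2). We may therefore take

$$\delta=C\sigma^{13/2}\ \text{ on the whole run},\qquad \delta=C\sigma^{39/2}\ \text{ on an interval without full events}. \tag{4.1}$$

*A stretch without full events.* Divide its events into consecutive blocks, each as short as possible subject to $\bigcup S_k=A$. An incomplete block may remain at the end. This remainder, and each complete block without its last event, is a run for a proper subset of $A$. By induction every block has at most $CL^d$ events.

The time interval spanned by a complete block is a round. At its first event $A$ is not quiet before step 1. Hence, after step 2, some $i\in A$ has $\max(x_i,|u_i|)\ge\sigma^8/2$. Since $x_i$ vanishes somewhere in the round, (P1) shows that the amplitude is at least $\sigma^9$. By (4.1), $\delta\le\eta\sigma^{18}$ for small $\varepsilon$. Proposition 1, applied to all blocks but the first and the last, bounds their number by $CL^d$. So the stretch has at most $CL^d$ events, with a larger $d$.

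*The full events.* Suppose that nothing is released at a full event. Then the following arc is a rest. If the next event belongs to the run, it is full and has a load at most $-2\sigma+O(\sigma_0)$, so a contact is released there. It therefore suffices to count the full events with a release.

Let $t_k$ be such an event, let $i$ be the first contact released, and let $t_l$ be the next full event of the run. We claim that

$$\sup_{[t_k,t_l)}|u|\ge\sigma^3 . \tag{4.2}$$

Suppose not. Then $|x|+|u|\le C\sigma^3$ on $[t_k,t_l)$. The later releases at $t_k$ have velocities $O(\sigma^{20})$. So at $t_k$ we have $(Hu)_i\ge c\sigma^7$ and $\ell_i^A\le-3\sigma/4+O(\sigma^7)$. Since $y$ moves with bounded speed up to the error in (4.1), we have $\ell_i\le-\sigma/2$ as long as $t<t_l$ and $t-t_k\le c\sigma$. There is no rest in $(t_k,t_l)$. For these $t$, (P1) and (P2) give

$$(Hu)_i(t)\ge c\sigma^7+\tfrac12\sigma(t-t_k)-C\sigma^{39/2}.$$

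The left side is at most $C\sigma^3$. Hence $t_l-t_k\le C\sigma^2$, and the inequality holds on all of $[t_k,t_l)$. The impact at $t_l$ does not decrease $(Hu)_i$. Thus $|u|\ge c\sigma^7$ when step 1 is reached at $t_l$, and $A$ is not quiet. This contradiction proves (4.2).

The intervals $[t_k,t_l]$ are therefore non-overlapping rounds of amplitude at least $\sigma^3$. By (4.1), $\delta\le\eta\sigma^6$ for small $\varepsilon$. Proposition 1, applied to every second one of them, bounds their number by $CL^d$. Together with the bound for the stretches between full events, this completes the induction.

Now take $A=P$. The number of events considered is at most $CL^d$, which is less than $\lfloor1/\varepsilon\rfloor$ for small $\varepsilon$. So the restriction to the first $\lfloor1/\varepsilon\rfloor$ events excluded nothing, and the window is completed.

The changes of state sum to at most $CL^d\sigma_p^7$. The additional force $r$ consists of the negative parts of the loads, so $|r|\le C\sigma_p$. The number of windows is fixed. Hence the defect is $O(\varepsilon^2)$, and at most $\varepsilon$ for small $\varepsilon$. ∎

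## 5. Practical considerations.

Each pass requires one analytic arc and one quadratic programming problem of fixed size.

**Proposition 3.** *Suppose that, in the charts, $M$, the changes of coordinates, and the first $k$ Taylor coefficients of the held solutions and their loads can be computed to $k$ binary digits in time polynomial in $k$. Suppose that the initial state is available to the required accuracy and that the computed states remain in $K$. Then the computation in Theorem 2 can be carried out in time polynomial in $\log(1/\varepsilon)$.*

**Proof.** Take $\varepsilon$ to be a power of two. Round the states to a binary grid whose width $\rho$ is a small fixed multiple of $\sigma_0$. They then have $O(L)$ digits. For small $T_0$, the held solutions and their loads are analytic and uniformly bounded on complex discs of radius $2T_0$. Polynomials of degree $O(L)$, with coefficients of $O(L)$ digits, approximate them within $\rho/8$ on the window.

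Along an arc, let $\chi(t)$ be the least of the numbers

$$\ell_i^B+3\sigma_{|B|}\quad(i\in B),\qquad \max(q_j,v_j)\quad(j\in P\setminus B).$$

Initially $\chi\ge\rho$, and no gap can close while $\chi>0$. Form the same expression from the polynomials. The first time at which it equals $\rho/2$ is found in polynomial time by real root isolation and sign determination [4]. If there is no such time, the arc is followed to the end of the window.

Otherwise we obtain a time $t'$ with $O(L)$ digits such that $\chi>0$ up to $t'$, and one known member of the list is below $\rho$ at $t'$. If it belongs to a load, that load is less than $-2\sigma_{|B|}$, also after rounding. If it belongs to a gap $j$, put $q_j:=0$ and $v_j:=\min(v_j,0)$. In all cases round the other gaps outside $B$ to positive values. The requirements on step 3 are then met.

The projection in step 4 is a Lipschitz function of $M$ and $v$, and it can be computed by trying all active sets. Theorem 2 bounds the number of passes. ∎

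For data built from polynomials, sines and cosines with rational coefficients, the Taylor coefficients are supplied by the usual recurrences.

In terms of the number $\mathcal N$ of passes allowed, the defect is at most $C\exp(-c\mathcal N^{1/d})$. It decays faster than any power of $\mathcal N$, also when impacts accumulate. If, for a particular problem, the positions of all trajectories with defect $\varepsilon$ stay within $C\varepsilon^\alpha$ of the exact motion for some $\alpha>0$, then the position error decays in the same way. No such stability estimate is claimed here, and it cannot hold for all problems [16].

The exponents in the thresholds were chosen to keep the proof short. They are not recommended for floating point computation, and no numerical tests are reported. The polynomial bound concerns the accuracy for a fixed system and says nothing about the dependence on the number of bodies.

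## 6. Generalizations.

Theorem 1 uses no property of the impact law beyond (2.1) and (2.2). The law may depend on the state or be set-valued. Analyticity enters the count only through the inequalities (3.6). Three natural extensions are false.

*Elastic impacts.* A ball bouncing elastically with speed $\varepsilon$ under unit gravity has about $1/(2\varepsilon)$ impacts per unit time. So the uniform bound fails for $\kappa=0$.

*Smooth data.* Let $\ddot q=f(t)+\dot\lambda$, $q\ge0$, with $e=0$. Choose a force $\psi\in C_c^\infty(0,1)$ that lifts the particle from rest and returns it to rest by an impact before the time $1$. On consecutive intervals of lengths $k^{-2}$, let $f$ be a copy of $\psi$, rescaled in time and multiplied by $\exp(-\log^2k)$. Then $f\in C^\infty$. The $k$-th impact has the size $ck^{-2}\exp(-\log^2k)$. At least $\exp(c\sqrt L)$ impacts exceed $\varepsilon$, which is more than any power of $L$.

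*Coulomb friction.* Sliding friction can feed energy into the normal motion, see Nordmark, Dankowicz and Champneys [12]. The following example uses a cyclic pattern known from oblique reflection problems, Bernard and El Kharroubi [5].

Take unit masses with coordinates $x_1,x_2,x_3\ge0$ and $z$, and let the force $-1$ act on each $x_i$. Let the slip velocity at contact $i$ be $\dot z-\dot x_{i+1}$, with indices modulo three, and let the friction coefficient be one. For positive slip,

$$d\dot x_i=-dt+d\lambda_i+d\lambda_{i-1},\qquad d\dot z=-d\lambda_1-d\lambda_2-d\lambda_3 .$$

While $x_i$ flies with acceleration $-1$, the other two contacts stay closed with $\dot\lambda_{i+1}=1$ and $\dot\lambda_{i+2}=0$. An inelastic landing of $x_i$ with speed $\varepsilon$ launches $x_{i+1}$ with the same speed. If $\dot z(0)=3$, the slip remains positive on $[0,1]$, and (2.2) holds with $\kappa=1$. Nevertheless there are about $1/(2\varepsilon)$ impacts of size at least $\varepsilon$. An extension to friction therefore needs a restriction on the coupling between the normal and the tangential directions.

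We have not treated linearly dependent constraints. Whether (H2) can be weakened to cover statically indeterminate systems remains open.
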